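# Minimax Policy Evaluation for Robust Average-Reward Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many simulator calls are needed to evaluate a fixed policy in a robust average-reward Markov decision process (MDP). Xu, Mondal and Aggarwal gave the bound $\tilde O(SAt_{\rm mix}^2(1-\gamma)^{-2}\epsilon^{-2})$. It is known to be tight only in $\epsilon$, and it requires a small radius for total variation (TV) and Wasserstein uncertainty.

For contamination and TV sets of radius $\delta$, we show that the robust value function has minimax sample complexity $\tilde\Theta(Sh^3\epsilon^{-2})$. Here $h$ is the smaller of $1/\delta$ and the nominal mixing time. The upper bound holds for every radius and every nominal kernel, and it does not depend on the number of actions. The robust average reward has complexity $\tilde\Theta(h(1+S\delta^2h^2)\epsilon^{-2})$ at high accuracy, so for small radii the number of states disappears as well.

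For Wasserstein sets the same rates hold up to a critical radius, which we locate within a constant factor. Beyond it, nominal mixing alone gives no finite sample bound for the value function. If all kernels in the set mix, the optimal high-accuracy rate is quartic in their mixing time.

## 1 Introduction

Policies for robots, networks and inventories are often trained in a simulator whose dynamics differ from those met in deployment. Robust reinforcement learning (RL) accounts for this by scoring a policy under the least favourable kernel in a set around the simulator. For systems that run indefinitely, the natural score is the long-run average reward.

Policy evaluation under this criterion has two targets. The robust average reward $g^*$ measures the policy's performance. The robust relative value function $V^*$ compares states, and is the input to policy improvement. Both must be learned from nominal samples alone.

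Xu, Mondal and Aggarwal [1] obtained the first finite-sample guarantee for this problem. For contamination, TV and Wasserstein sets they estimate both targets with

$$\tilde O\!\left(\frac{SA\,t_{\rm mix}^2}{(1-\gamma)^2\epsilon^2}\right)$$

samples. Here $t_{\rm mix}$ is the largest mixing time in the uncertainty set, and $\gamma$ is a contraction factor in a specially constructed semi-norm. They assume an ergodic nominal chain and, for TV and Wasserstein sets, a small radius. They leave the dependence on $S$, $A$ and $\gamma$ open. We find the sharp dependence and determine when a radius restriction is needed.

### 1.1 Challenges and Contributions

Three difficulties arise. First, the robust Bellman operator need not contract the span, and passing to another semi-norm introduces uncontrolled constants. Second, the worst case is taken separately for each action, so a randomized policy cannot be replaced by its averaged transition row. Third, a sharp bound must exploit the small cumulative variance of the value function along trajectories, but worst-case trajectories cannot be simulated.

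We write the operator as a nominal linear part minus a penalty. The linear part is inverted by geometrically stopped nominal rollouts. The penalty is small if the adversary can move only a small probability mass $\theta$, and we estimate it with variance proportional to $\theta$ while sampling actions from the policy. For contamination and TV sets, $\theta=\delta$.

Let $\tau$ be the nominal mixing time. Our contributions are as follows.

- **Value function.** For contamination and TV sets we obtain $\tilde O(Sh^3\epsilon^{-2})$, where $h=\min\{\tau,1/\delta\}$. No ergodicity or radius condition is needed, and every nontrivial accuracy is covered (Theorem 6.1). The rate is optimal even among adaptive algorithms (Theorem 7.1).
- **Average reward.** For the same sets, the optimal rate is $h(1+S\delta^2h^2)\epsilon^{-2}$ when $\epsilon\lesssim\delta h$, and $h\epsilon^{-2}$ when $\epsilon\gtrsim\delta h$ (Theorems 6.2 and 7.1). Under the TV and Wasserstein radius conditions of [1], a total of $\tilde O(t_{\rm mix}\epsilon^{-2})$ samples suffices, with no factor $S$ or $A$.
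- **The critical Wasserstein radius.** These upper bounds hold for every metric when $\theta\tau\le1/8$. On the class of ergodic nominal chains with $\theta\tau\le5$, no finite sample bound for $V^*$ exists in general (Theorem 7.3).
- **Large Wasserstein radii.** If $1/t_{\rm mix}\le\theta\le1/2$, the high-accuracy rates are $S\theta t_{\rm mix}^4\epsilon^{-2}$ for $V^*$ and $S\theta t_{\rm mix}^2\epsilon^{-2}$ for $g^*$. They are attained for every metric and are necessary for some metric (Theorems 6.1, 6.2 and 7.2).

## 2 Related Work

Wang et al. [2] proved asymptotic convergence of robust average-reward temporal difference learning, and [1] supplied a rate. Other finite-sample work targets the optimal average reward or a near-optimal policy [3, 4, 5]. Yang, Chen and Chi [6] determine the minimax rate of TV-robust policy learning in terms of bias spans, including a change of regime when $\epsilon$ is comparable to the radius times the nominal span. Their rates are proportional to $SA$. Guarantees on rewards or policies do not by themselves control the error in $V^*$.

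Without uncertainty, cubic rates for relative value functions are known. Chen, Wang, Chen and Si [7] prove a minimax rate $\tilde\Theta(SAt_{\rm avg}^3\epsilon^{-2})$ for the optimal relative Q-function, where $t_{\rm avg}$ is an averaging time. Zurek and Chen [8] obtain a cubic bound through Bellman sharpness. Our Definition 3.1 is a two-point form of their sharpness condition, and our outer iteration is a proximal iteration closely related to the $\lambda$-targeting of [7]. In these nominal problems the Bellman operator is linear in the unknown kernel. Theorem 7.2 shows that the cubic rate can fail in the robust problem.

We use several other established ideas. Viewing robustness as a value-dependent penalty follows [9], and the link between proximal steps and geometric rollouts appears in [10]. The effective horizon $1/\delta$ for TV sets appears in the discounted analysis of [11]. Multilevel Monte Carlo (MLMC) [12] is applied to support functions in [1, 2] and to their increments in [4]. Recentering at a reference vector follows [13]. The self-loop instances in our lower bounds descend from [14].

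## 3 Formulation

### 3.1 Robust average-reward MDPs

There are $S\ge2$ states and $A$ actions. The policy $\pi$ and the rewards $r(s,a)\in[0,1]$ are known. A query at $(s,a)$ returns an independent sample from the unknown nominal row $\tilde P^a_s$. Queries may be adaptive, and sample complexity means their expected number.

The adversary chooses each row independently from a set $\mathcal U(\tilde P^a_s)$ of one of three types.

**Contamination.** $\mathcal U(p)=\{(1-\delta)p+\delta q: q\text{ a distribution}\}$, with $0<\delta\le1$. Put $\theta=\Lambda=\delta$.

**Total variation.** $\mathcal U(p)=\{q:\frac12\|p-q\|_1\le\delta\}$, with $0<\delta\le1$. Put $\theta=\Lambda=\delta$.

**Wasserstein.** For a metric $d$, an order $l\ge1$ and $\delta>0$, let $c=d^l$ and $\rho=\delta^l$. Then $q\in\mathcal U(p)$ if some coupling of $p$ and $q$ has expected cost at most $\rho$. Put

$$\theta=\min\{1,\rho/c_{\min}\},\qquad \Lambda=\rho\,c_{\max}/c_{\rm gap}^2 .$$

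Here $c_{\min}$ and $c_{\max}$ are the extreme nonzero costs, and $c_{\rm gap}$ is the least nonzero value of $|c(x,y)-c(x,y')|$. TV is the case of the discrete metric with $l=1$.

In all three cases $\theta\le\Lambda$, and every $q\in\mathcal U(p)$ is within TV distance $\theta$ of $p$.

Write $r$ and $P$ for the reward vector and nominal transition matrix averaged under $\pi$. Let $\mathcal P^\pi$ be the set of admissible averaged matrices. The robust average reward is

$$g^*(s)=\inf_{Q\in\mathcal P^\pi}\lim_{n\to\infty}\frac1n\sum_{t<n}(Q^tr)(s).$$

The mixing time of $Q$ is the least $k\ge1$ for which all rows of $Q^k$ lie within TV distance $1/4$ of one stationary distribution. Let $\tau$ be the mixing time of $P$, and $t_{\rm mix}$ the supremum over $\mathcal P^\pi$. Either may be infinite.

We write $\|x\|_{\rm sp}=\max x-\min x$, $\mathbf e$ for the all-ones vector, and $pV$ for the mean of $V$ under $p$.

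### 3.2 Robust Bellman Operator

Define the penalty by

$$\phi(p,V)=\max_{q\in\mathcal U(p)}(p-q)V,\qquad \Phi(V)(s)=\sum_a\pi(a|s)\,\phi(\tilde P^a_s,V).$$

Since at most mass $\theta$ is moved,

$$0\le\phi(p,V)\le\theta\|V\|_{\rm sp},\qquad |\phi(p,U)-\phi(p,V)|\le\theta\|U-V\|_{\rm sp}.\tag{1}$$

Thus $\Phi$ is $2\theta$-Lipschitz in both $\|\cdot\|_\infty$ and $\|\cdot\|_{\rm sp}$. The Bellman operator and its residual are

$$T(V)=\min_{Q\in\mathcal P^\pi}(r+QV)=r+PV-\Phi(V),\qquad R(V)=T(V)-V.$$

For every vector $W$ and state $s$,

$$\min R(W)\le g^*(s)\le\max R(W).\tag{2}$$

Indeed, $r+QW-W\ge R(W)$ for all admissible $Q$, with equality for a minimizer. Multiplying by $Q^t$ and averaging over $t$ gives (2). In particular, a solution of the Bellman equation $R(V)=g\mathbf e$ has $g=g^*(s)$ for every $s$.

**Definition 3.1.** A number $H\ge1$ is a *horizon* if

$$\|U-V\|_{\rm sp}\le H\,\|R(U)-R(V)\|_{\rm sp}\quad\text{for all }U,V.$$

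In our bounds, $\tilde O$ hides only universal constants and logarithms of $S$, $H$, $1/\epsilon$ and $1/\zeta$, where $\zeta$ is the failure probability.

## 4 Span Contraction of the Robust Resolvent

We first give explicit horizons.

**Lemma 4.1.**

(a) If $\|Q^kx\|_{\rm sp}\le\frac12\|x\|_{\rm sp}$ for all $x$ and all $Q\in\mathcal P^\pi$, then $2k$ is a horizon. In particular, $2t_{\rm mix}$ is a horizon when finite.

(b) If $\theta\tau\le1/8$, then $4\tau$ is a horizon.

(c) For contamination and TV sets, $\min\{8\tau,1/\delta\}$ is always a horizon.

(d) Suppose $S\ge3$, all entries of $P^m$ are at least $b_0>0$, and $\theta\le b_0/m$. Then $H=3m/(Sb_0)$ is a horizon, and $\theta H\le3/S$.

The TV and Wasserstein radius conditions in [1, Appendix A.2.2] imply the inequality $\theta\le b_0/m$ in (d).

For $\lambda>0$, define the resolvent $J_\lambda(U)$ as the solution $W$ of

$$R(W)=\lambda(W-U).\tag{3}$$

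**Theorem 4.2.** The map $J_\lambda$ is well defined and nonexpansive in both $\|\cdot\|_\infty$ and $\|\cdot\|_{\rm sp}$. If $H$ is a horizon and $\mu=1/(5H)$, then

$$\|J_\mu(U)-J_\mu(U')\|_{\rm sp}\le\tfrac14\|U-U'\|_{\rm sp}.$$

In that case the Bellman equation has a solution $V^*$, unique up to constants, and $\|V^*\|_{\rm sp}\le H$.

**Proof Sketch.** A difference $T(U)-T(V)$ equals $Q(U-V)$ for a single admissible $Q$. It therefore suffices to control powers of individual kernels, and products of different kernels never arise. Substituting (3) in Definition 3.1 gives the contraction. Full proofs are in Appendix A.

We normalize $V^*(s_0)=0$ at a fixed state $s_0$. For estimates normalized in the same way, the span error bounds the sup-norm error.

## 5 Efficient Estimators for Rollouts and Penalties

**Nominal rollouts.** The matrix $K=\lambda((1+\lambda)I-P)^{-1}$ is stochastic. We have $(Kf)(s)=\mathbb E_s f(X_G)$, where $X$ is the nominal chain and $G$ is independent with $\Pr(G=t)=\lambda(1+\lambda)^{-t-1}$. A rollout uses $\mathbb EG=1/\lambda$ queries on average.

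Let $\hat K[f](s)$ be the mean over independent rollouts. If $\|f\|_{\rm sp}\le D$, Hoeffding's inequality gives accuracy $\eta$ with probability $1-\zeta$ at a cost per state of

$$\tilde O\big((1+D^2/\eta^2)/\lambda\big).\tag{4}$$

**The penalty.** Let $\hat p_m$ be the empirical distribution of $m$ samples from $p$. The next two lemmas hold for all three uncertainty sets.

**Lemma 5.1 (Penalty error).**

$$\mathbb E\big(\phi(\hat p_m,V)-\phi(p,V)\big)^2\le7\theta\|V\|_{\rm sp}^2\,\frac{1+\log(m+1)}m .$$

**Lemma 5.2 (Increment error).** If $\varphi(p)=\phi(p,V+w)-\phi(p,V)$, then

$$\mathbb E\big(\varphi(\hat p_m)-\varphi(p)\big)^2\le4\Lambda\|w\|_{\rm sp}^2/m .$$

The following estimator draws the action inside the multilevel scheme. This is what removes the factor $A$.

> **Algorithm 1: MLMC over state–action pairs**
>
> **Input:** a function $\varphi$, a distribution $\nu$ on pairs $(s,a)$, and a level $L$.
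>
> 1. A level-$j$ draw samples $(s,a)\sim\nu$ and then $2^j$ transitions from that pair. It returns $Y_0=\varphi(\hat p_1)$ if $j=0$. Otherwise it returns $Y_j=\varphi(\hat p_{2^j})-\varphi(\hat p_{2^{j-1}})$, where the second term uses the first half of the transitions.
> 2. For each $j=0,\dots,L$, average $2^{L-j}$ independent level-$j$ draws. Add these averages.
> 3. Return the median of $\lceil8\log(1/\zeta)\rceil$ independent repetitions of step 2.

**Theorem 5.3.** With a suitable $L$, Algorithm 1 estimates $\mathbb E_\nu\varphi(\tilde P^a_s)$ within $\eta$, with probability $1-\zeta$, from $\tilde O(1+v/\eta^2)$ queries. The hidden logarithms here are in $v/\eta^2$ and $1/\zeta$. One may take:

- $v=7\theta D^2$ for $\varphi=\phi(\cdot,V)$, when $\|V\|_{\rm sp}\le D$;
- $v=\min\{28\theta D^2,4\Lambda D_1^2\}$ for $\varphi=\phi(\cdot,V+w)-\phi(\cdot,V)$, when $\|V\|_{\rm sp},\|V+w\|_{\rm sp}\le D$ and $\|w\|_{\rm sp}\le D_1$.

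The proofs are in Appendix B.

## 6 Robust Average-Reward Evaluation by Nominal Rollouts

Each epoch of Algorithm 2 approximates $J_\mu(\bar V)$ for the current estimate $\bar V$, and halves its error. Within an epoch, write

$$\Psi(w)=\Phi(\bar V+w)-\Phi(\bar V).$$

The estimates $\hat\Phi$ and $\hat\Psi$ come from running Algorithm 1 at each state $s$ with $a\sim\pi(\cdot|s)$. Every call uses fresh samples. Sample sizes are set from the a priori span bounds (9) in Appendix C.

> **Algorithm 2: Robust evaluation by nominal rollouts**
>
> **Input:** a horizon $H$, a bound $B\in[1,H]$ on $\|V^*\|_{\rm sp}$ (by default $B=H$), and $\epsilon\in(0,B)$.
>
> Set $\mu=\frac1{5H}$, $\lambda=\frac1{5B}+4\theta$, $N=\lambda/\mu$, $\beta=1-1/N$, $\bar V=0$ and $\Delta=B$.
>
> **While** $\Delta>\epsilon$:
>
> 1. Set $\eta=\Delta/(32N)$. Use accuracy $\eta/8$ for $\hat K$, and $\lambda\eta/8$ for $\hat\Phi$ and $\hat\Psi$.
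> 2. Set $\hat b=\hat K[\bar V+(r-\hat\Phi(\bar V))/\lambda]-\bar V$ and $z=0$.
> 3. Repeat $\lceil2N\log(56H/\Delta)\rceil$ times:
>    - set $w\leftarrow z$;
>    - apply $w\leftarrow\hat b+\hat K[\beta z-\hat\Psi(w)/\lambda]$ a total of $\lceil\log_2(4N)\rceil$ times;
>    - set $z\leftarrow w$.
> 4. Set $\hat g\leftarrow\mu z(s_0)$, $\ \bar V\leftarrow\bar V+z-z(s_0)\mathbf e$ and $\Delta\leftarrow\Delta/2$.
>
> **Return** $\hat V=\bar V$ and $\hat g$.

The method stores a few vectors and one empirical row at a time. It never forms a transition matrix.

**Theorem 6.1 (Value function).** Let $H$ be a horizon, $\kappa=1+\theta H$ and $0<\epsilon<H$. With probability at least $1-\zeta$, Algorithm 2 with $B=H$ returns estimates satisfying

$$\|\hat V-V^*\|_{\rm sp}\le\epsilon,\qquad|\hat g-g^*|\le\epsilon/H.$$

Its sample complexity is

$$\tilde O\!\left(\frac{S\kappa H^3}{\epsilon^2}\,\min\Big\{\kappa,\ 1+\frac{\Lambda\epsilon^2}H\Big\}\right).\tag{5}$$

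By Lemma 4.1, this gives:

| Uncertainty set | Condition | Samples for $V^*$ |
|---|---|---|
| Contamination or TV | none | $\tilde O(S\min\{\tau,1/\delta\}^3\epsilon^{-2})$ |
| Wasserstein | $\theta\tau\le1/8$ | $\tilde O(S\tau^3\epsilon^{-2})$ |
| Wasserstein | $t_{\rm mix}<\infty$ and $\epsilon^2\le t_{\rm mix}/\Lambda$ | $\tilde O(St_{\rm mix}^3(1+\theta t_{\rm mix})\epsilon^{-2})$ |

For $g^*$ alone one can do better. By (1), an error in $V^*$ affects the penalty only after multiplication by $\theta$. So we estimate $V^*$ coarsely and then average the penalized reward along a nominal trajectory.

**Theorem 6.2 (Average reward).** Let $H$ be a horizon and $0<\epsilon<1$. If $\theta H\le1$, then $g^*$ can be estimated within $\epsilon$, with probability $1-\zeta$, at sample complexity

$$\tilde O\!\left(\frac H{\epsilon^2}\Big[1+S(\theta H)^2\,\mathbf 1\{\epsilon<3\theta H\}\Big]\right).$$

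For arbitrary $\theta$, the complexity is at most $\tilde O\big(S\kappa H\epsilon^{-2}\min\{\kappa,1+\Lambda H\epsilon^2\}\big)$.

Both theorems are proved in Appendix C.

**Comparison with [1].** Assume the hypotheses of [1] and $S\ge3$, and let $H$ be the least horizon. Lemma 4.1 gives $\theta H\le1$ and $H\le2t_{\rm mix}$.

In [1], every admissible kernel contracts by $\gamma$ in a semi-norm lying between $c_{\mathcal P}\|\cdot\|_{\rm sp}$ and $C_{\mathcal P}\|\cdot\|_{\rm sp}$. Lemma 4.1(a) then also gives

$$H\le2\left\lceil\frac{\log(2C_{\mathcal P}/c_{\mathcal P})}{1-\gamma}\right\rceil.$$

The bound of [1] treats $C_{\mathcal P}/c_{\mathcal P}$ as a constant. With that convention, Theorem 6.1 saves a factor of at least $A/(1-\gamma)$, up to logarithms.

For the TV and Wasserstein radii of [1], we have $\theta H\le3/S$. Theorem 6.2 therefore gives $\tilde O(t_{\rm mix}\epsilon^{-2})$ for $g^*$.

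To obtain the mean-square criterion of [1], clip $\hat V$ to $[-H,H]$ and take $\zeta=\epsilon^2/(4H^2)$.

## 7 Lower Bounds

The following bounds apply to all adaptive algorithms that succeed with probability at least $3/4$ throughout the stated class. They hold for any number of actions. All nominal chains in these classes are irreducible and aperiodic, as in [1]. Value error is measured in span, and $c_0=1/1200$.

**Theorem 7.1 (Contamination and TV).** Consider nominal chains with $\tau\le\tau_0$, and suppose $h=\min\{\tau_0,1/\delta\}\ge16$.

- Estimating $V^*$ requires $\Omega(Sh^3\epsilon^{-2})$ samples for $\epsilon\le c_0h$.
- Estimating $g^*$ requires $\Omega(h\epsilon^{-2})$ samples for $\epsilon\le c_0$.
- Estimating $g^*$ requires $\Omega(S\delta^2h^3\epsilon^{-2})$ samples for $\epsilon\le c_0\delta h$.

These match Theorems 6.1 and 6.2, with the threshold $\epsilon\asymp\delta h$ located up to a constant factor. Through the discrete metric they also show that our small-radius Wasserstein rates are optimal.

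**Theorem 7.2 (Large Wasserstein radius).** Let $S\ge3$, $l\ge1$, $t\ge28$ and $1/t\le\theta\le1/2$. There are a metric and a radius with this value of $\theta$ such that, on the class $t_{\rm mix}\le t$:

- estimating $V^*$ requires $\Omega(S\theta t^4\epsilon^{-2})$ samples for $\epsilon\le c_0t$;
- estimating $g^*$ requires $\Omega(S\theta t^2\epsilon^{-2})$ samples for $\epsilon\le c_0$.

This metric has $\Lambda=O(\theta^2t)$. On it, (5) matches the first bound for all $\epsilon\le c_0/\theta$.

**Theorem 7.3 (A radius restriction is necessary).** For each $l\ge1$ there is a five-point metric space with the following property. Let $0<\theta\le1/4$, and consider models with $\tau\le5/\theta$ whose Bellman solution exists and is unique up to constants. No algorithm estimates $V^*$ within $1/(3\theta)$ on this class with uniformly bounded sample complexity.

**Proof Sketch.** A Wasserstein adversary can cheaply cancel most of the probability of leaving a low-reward state. The remaining exit probability is a small difference of two larger numbers, and is therefore hard to estimate. This gives Theorem 7.2. With two such states, an arbitrarily small change in the nominal kernel decides which one can be sealed off, and $V^*$ jumps. This gives Theorem 7.3. Full proofs are in Appendix D.

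## 8 Conclusion

We obtained minimax rates, up to logarithms, for evaluating a policy under contamination and TV uncertainty. For Wasserstein uncertainty we identified the radius at which nominal mixing stops being sufficient, and the high-accuracy rate beyond it.

Our algorithms use a generative model and a known horizon; for contamination and TV sets, $1/\delta$ is always available. One quantitative gap remains. For Wasserstein sets with $\theta H\gg1$ and coarse accuracy, the upper bounds exceed the lower bounds by a factor of at most $\tilde O(\theta H)$. Coarse accuracy means $\epsilon^2\gg H/\Lambda$ for $V^*$, and $\epsilon^2\gg1/(\Lambda H)$ for $g^*$.

## Appendix A. Span Contraction of the Resolvent

Let $x=U-V$, and let $Q_U,Q_V$ attain the minima defining $T(U),T(V)$. Then

$$Q_Ux\le T(U)-T(V)\le Q_Vx.$$

The rows of an admissible matrix range independently over convex sets. Interpolating row by row gives

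$$T(U)-T(V)=Qx\quad\text{for some }Q\in\mathcal P^\pi.\tag{6}$$

### A.1 Proof of Lemma 4.1

Put $y=R(U)-R(V)$. For any stochastic $Q$, the identity $x=Q^kx+\sum_{j<k}Q^j(I-Q)x$ yields

$$\|x\|_{\rm sp}\le\|Q^kx\|_{\rm sp}+k\|(I-Q)x\|_{\rm sp}.\tag{7}$$

**(a)** Take $Q$ from (6), so that $y=(Q-I)x$. Then (7) gives $\|x\|_{\rm sp}\le2k\|y\|_{\rm sp}$. For $k=t_{\rm mix}$, any two rows of $Q^k$ are within TV distance $1/2$, so $Q^k$ halves the span.

**(b) and (d)** Apply (7) with $Q=P$ to get $\|x\|_{\rm sp}\le H_0\|(I-P)x\|_{\rm sp}$. In (b) we may take $H_0=2\tau$. In (d), $P^m$ contracts the span by $1-Sb_0$, so we may take $H_0=m/(Sb_0)$. By (1),

$$\|x\|_{\rm sp}\le H_0\|y\|_{\rm sp}+2\theta H_0\|x\|_{\rm sp}.$$

The coefficient $2\theta H_0$ is at most $1/2$ in (b), and at most $2/S\le2/3$ in (d). Rearranging proves both claims.

**(c)** A distribution lies in the TV ball around $p$ exactly when it dominates some measure $\nu$ with $0\le\nu\le p$ and total mass $1-\delta$. Hence

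$$\min_{q\in\mathcal U(p)}qV=\delta\min V+\min_\nu\nu V.$$

The same formula holds for contamination, with the single choice $\nu=(1-\delta)p$.

The first term does not depend on the state, so $\|T(U)-T(V)\|_{\rm sp}\le(1-\delta)\|x\|_{\rm sp}$. Thus $1/\delta$ is a horizon. If $8\tau\le1/\delta$, use (b). ∎

### A.2 Proof of Theorem 4.2

By (6), $T$ is nonexpansive in both sup norm and span. Equation (3) reads

$$W=\frac{T(W)+\lambda U}{1+\lambda},$$

so it has a unique solution by the contraction principle. For $W=J_\lambda(U)$ and $W'=J_\lambda(U')$, both measures of distance satisfy

$$(1+\lambda)\|W-W'\|\le\|W-W'\|+\lambda\|U-U'\|.$$

This proves nonexpansiveness. For $\lambda=\mu$, Definition 3.1 and (3) give

$$\|W-W'\|_{\rm sp}\le\tfrac15\big(\|W-W'\|_{\rm sp}+\|U-U'\|_{\rm sp}\big),$$

which is the claimed contraction.

Thus $J_\mu$ has a fixed point $V^*$ in $\mathbb R^S/\mathbb R\mathbf e$. Since $R$ is unchanged by constant shifts, (3) shows that $R(V^*)$ is constant. Uniqueness follows from Definition 3.1. Finally $R(0)=r$, so $\|V^*\|_{\rm sp}\le H\|r\|_{\rm sp}\le H$. ∎

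## Appendix B. Penalty Estimators

For contamination, $\phi(p,V)=\delta(pV-\min V)$. The errors in Lemmas 5.1 and 5.2 are then $\delta(\hat p_m-p)V$ and $\delta(\hat p_m-p)w$, and both lemmas are immediate.

For Wasserstein sets, including TV, linear programming duality gives

$$\phi(p,V)=\min_{u\ge0}\{u\rho+p\psi_u\},\qquad\psi_u(x)=\max_y\{V(x)-V(y)-u\,c(x,y)\}.\tag{8}$$

The function $\psi_u$ takes values in $[0,\|V\|_{\rm sp}]$ and is nonincreasing in $u$. Below we abbreviate $\hat p=\hat p_m$.

### B.1 Proof of Lemma 5.1

Let $D=\|V\|_{\rm sp}$, which we may assume is positive.

*Upward error.* If $u$ is optimal for $p$, then

$$\phi(\hat p,V)-\phi(p,V)\le(\hat p-p)\psi_u.$$

Also $p\psi_u\le\phi(p,V)\le\theta D$, so $p\psi_u^2\le\theta D^2$. The positive part of the error therefore has second moment at most $\theta D^2/m$.

*Downward error.* An optimal $\hat u$ for $\hat p$ satisfies $\hat u\rho\le\theta D$. Round it up to the grid $u_j=j\theta D/(m\rho)$, $0\le j\le m$. Monotonicity of $\psi_u$ gives

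$$\phi(\hat p,V)\ge\min_j\{u_j\rho+\hat p\psi_{u_j}\}-\theta D/m.$$

Let $f_j=\psi_{u_j}$ if $p\psi_{u_j}\le\theta D$. Otherwise, let $f_j$ be the multiple of $\psi_{u_j}$ whose $p$-mean is $\theta D$. In both cases,

$$0\le f_j\le\psi_{u_j},\qquad pf_j^2\le\theta D^2,\qquad u_j\rho+pf_j\ge\phi(p,V).$$

It follows that

$$\phi(p,V)-\phi(\hat p,V)\le\theta D/m+Z,\qquad Z=\max_j\big((p-\hat p)f_j\big)_+ .$$

Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, the Chernoff bound and a union bound give

$$\Pr(Z>z)\le(m+1)\exp\big(-mz^2/(2\theta D^2)\big).$$

Integrating this tail, capped at one, yields $\mathbb EZ^2\le2\theta D^2(1+\log(m+1))/m$.

The total second moment is at most $\theta D^2/m+2\theta^2D^2/m^2+2\mathbb EZ^2$. This is at most the stated bound. ∎

### B.2 Proof of Lemma 5.2

*Step 1: a path of transport rules.* Fix a vector $W$ and consider, for each state $x$, the minimizers of $W(y)+u\,c(x,y)$. There are breakpoints $u_0>\dots>u_k=0$ such that all these sets of minimizers are constant on $I_0=(u_0,\infty)$ and on each $I_j=(u_j,u_{j-1})$.

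Choose a minimizer $y_j(x)$ on $I_j$. It remains a minimizer on the closure of $I_j$. We have $y_0(x)=x$, and comparing the optimality inequalities on two intervals shows that $c(x,y_j(x))$ is nondecreasing in $j$.

If two consecutive costs agree, so do the corresponding values of $W$, and we choose $y_j(x)=y_{j-1}(x)$. Every change of destination thus raises the cost by at least $c_{\rm gap}$.

Let $M_j$ be the deterministic kernel $x\mapsto y_j(x)$, and interpolate linearly to define $M_t$ for $t\in[0,k]$. Put $c_t(x)=\sum_yM_t(x,y)c(x,y)$. Then $M_0=I$, $c_0=0$, and for $t\le t'$,

$$|M_{t'}w-M_tw|\le\frac{\|w\|_{\rm sp}}{c_{\rm gap}}\,(c_{t'}-c_t)\quad\text{pointwise}.\tag{$*$}$$

This path does not depend on the nominal distribution.

*Step 2: optimality.* For a distribution $q$, let $t(q)$ be the largest $t$ with $qc_t\le\rho$. We claim that $qM_{t(q)}$ attains $\phi(q,W)$.

If $t=t(q)<k$, then $qc_t=\rho$, and $M_t$ is supported on minimizers for a single breakpoint $u$. With $\psi_u$ formed from $W$,

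$$(q-qM_t)W=q\psi_u+u\rho.$$

If $t=k$, this identity holds with $u=0$. The claim follows from (8).

*Step 3: sampling error.* Set $t=t(p)$ and $\hat t=t(\hat p)$.

- If $\hat t>t$, then $\hat pc_t\le\hat pc_{\hat t}\le\rho=pc_t$.
- If $\hat t<t$, then $pc_t\le\rho=\hat pc_{\hat t}\le\hat pc_t$.

In every case, $|\hat pc_{\hat t}-\hat pc_t|\le|(\hat p-p)c_t|$.

Define $\Gamma(q,W)=q(w-M_{t(q)}w)$. By $(*)$,

$$|\Gamma(\hat p,W)-\Gamma(p,W)|\le|(\hat p-p)(w-M_tw)|+\frac{\|w\|_{\rm sp}}{c_{\rm gap}}\,|(\hat p-p)c_t|.$$

Now $|w-M_tw|\le\|w\|_{\rm sp}c_t/c_{\rm gap}$ and $pc_t^2\le\rho c_{\max}$. Each term on the right therefore has second moment at most $\Lambda\|w\|_{\rm sp}^2/m$. The left side has second moment at most $4\Lambda\|w\|_{\rm sp}^2/m$.

*Step 4: integration.* By Step 2, $\Gamma(q,V+\alpha w)$ is a subgradient of the convex function $\alpha\mapsto\phi(q,V+\alpha w)$. Hence

$$\varphi(q)=\int_0^1\Gamma(q,V+\alpha w)\,d\alpha.$$

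Jensen's inequality and Step 3 complete the proof. ∎

### B.3 Proof of Theorem 5.3

By (1) and Lemmas 5.1–5.2, each stated $v$ satisfies, for every $p$,

$$\varphi(p)^2\le v,\qquad\mathbb E\big(\varphi(\hat p_{2^j})-\varphi(p)\big)^2\le v(j+2)2^{-j}.$$

The value $28\theta D^2$ comes from applying Lemma 5.1 to the two terms of the increment separately. Consequently $\mathbb EY_j^2\le6v(j+2)2^{-j}$.

The sum in step 2 has variance at most $6v(L+1)(L+2)2^{-L}$. Its mean telescopes to $\mathbb E\varphi(\hat p_{2^L})$, so its squared bias is at most $v(L+2)2^{-L}$. Its mean squared error is therefore at most $6v(L+2)^22^{-L}$.

Choose the least $L\ge0$ for which this is at most $\eta^2/4$. One repetition then fails with probability at most $1/4$ and uses $(L+1)2^L=\tilde O(1+v/\eta^2)$ queries. By Hoeffding's inequality, the median fails with probability at most $\zeta$. ∎

## Appendix C. Convergence of Robust Evaluation

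### C.1 General statement

**Theorem C.1.** For any admissible $B$, Algorithm 2 has the accuracy guarantees of Theorem 6.1. With $N=H/B+20\theta H$, its sample complexity is

$$\tilde O\!\left(S\Big[\frac{H^2B(1+\theta B)}{\epsilon^2}+N^2H+NH^2\min\Big\{\frac{\theta B^2}{\epsilon^2},\Lambda\Big\}\Big]\right).$$

**Proof.** Set the sample sizes using the following bounds:

$$\begin{gathered}\|\bar V\|_{\rm sp}\le2B,\qquad\|w\|_{\rm sp}\le6\Delta,\qquad\|\bar V+w\|_{\rm sp}\le8B,\\ \text{the argument of }\hat K\text{ has span at most }8B\text{ in step 2 and }6\Delta\text{ in step 3.}\end{gathered}\tag{9}$$

The number of scalar estimates is deterministic and is $\tilde O(SN)$. Divide $\zeta$ equally among them.

We show below that (9) holds at each call whenever all earlier calls were accurate. A union bound over the first inaccurate call then shows that all calls are accurate with probability at least $1-\zeta$.

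Assume inductively that an epoch starts with $\|\bar V-V^*\|_{\rm sp}\le\Delta$. This is true for the first epoch.

*Step 1: the target.* Put $w^\star=J_\mu(\bar V)-\bar V$. Since $J_\mu(V^*)=V^*+(g^*/\mu)\mathbf e$, Theorem 4.2 gives

$$\|\bar V+w^\star-V^*\|_{\rm sp}\le\Delta/4,\qquad\|w^\star\|_{\rm sp}\le5\Delta/4.\tag{10}$$

Also $\mu w^\star=R(\bar V+w^\star)$. By (2) and $g^*\in[0,1]$,

$$\|w^\star-(g^*/\mu)\mathbf e\|_\infty\le5\Delta/4,\qquad\|w^\star\|_\infty\le7H.\tag{11}$$

*Step 2: the exact iteration.* Let $\|\cdot\|$ denote either the sup norm or the span. Define

$$F(z,w)=K\big[\bar V+\beta z+(r-\Phi(\bar V+w))/\lambda\big]-\bar V.$$

Since $2\theta/\lambda\le1/2$, the map $F(z,\cdot)$ is a $\frac12$-contraction.

Using $K^{-1}=((1+\lambda)I-P)/\lambda$, the equation $w=F(z,w)$ becomes $R(\bar V+w)=\lambda(w-\beta z)$. Its solution is

$$\mathcal G(z)=J_\lambda(\bar V+\beta z)-\bar V.$$

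By Theorem 4.2, $\mathcal G$ is a $\beta$-contraction. Since $\lambda(1-\beta)=\mu$, we have $\mathcal G(w^\star)=w^\star$.

*Step 3: the sampled iteration.* Each update of $w$ differs from $F(z,w)$ by four errors: two from $\hat K$, one from $\hat\Phi/\lambda$ and one from $\hat\Psi/\lambda$. Each has sup norm at most $\eta/8$. Their sum is at most $\eta$ in both sup norm and span.

Let $a=\|z-w^\star\|$, so that $\|z-\mathcal G(z)\|\le2a$. After $j$ inner updates,

$$\|w-\mathcal G(z)\|\le2^{1-j}a+2\eta.\tag{12}$$

Let $a_k$ be the value of $a$ after $k$ passes through step 3 of the algorithm. Taking $j=\lceil\log_2(4N)\rceil$ gives

$$a_{k+1}\le\Big(1-\frac1{2N}\Big)a_k+\frac\Delta{16N}.\tag{13}$$

*Step 4: the bounds (9).* In span, (10) and (13) give $a_k\le5\Delta/4$ throughout. Hence $\|z\|_{\rm sp}\le5\Delta/2$. By (12), every inner iterate satisfies

$$\|w\|_{\rm sp}\le(2a_k+2\eta)+a_k+\|w^\star\|_{\rm sp}\le6\Delta.$$

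Also $\|\bar V\|_{\rm sp}\le B+\Delta\le2B$, and so $\|\bar V+w\|_{\rm sp}\le8B$.

By (1), the argument of $\hat K$ in step 2 has span at most $2B+5B+B/2+\eta/4\le8B$. In step 3 its span is at most $5\Delta/2+3\Delta+\eta/4\le6\Delta$. Each of these bounds uses only the accuracy of earlier calls.

*Step 5: the end of the epoch.* In both sup norm and span, $a_0\le7H$. By (13), the final $z$ satisfies

$$\|z-w^\star\|\le7H\cdot\frac\Delta{56H}+\frac\Delta8=\frac\Delta4.$$

Together with (10), this gives $\|\bar V+z-V^*\|_{\rm sp}\le\Delta/2$, which closes the induction. Together with (11), it gives $|\hat g-g^*|\le3\mu\Delta/2$. The last epoch has $\Delta\le2\epsilon$, so both accuracy guarantees follow.

*Step 6: cost.* Penalties are estimated to accuracy $\lambda\eta/8=\Delta/(1280H)$. By (4) and Theorem 5.3, step 2 of the algorithm costs, per state,

$$\tilde O\!\left(\frac{B^2N^2}{\lambda\Delta^2}+\frac{\theta B^2H^2}{\Delta^2}\right)=\tilde O\!\left(\frac{H^2B(1+\theta B)}{\Delta^2}\right).$$

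There are $\tilde O(N)$ inner updates. Per state, each costs $\tilde O(N^2/\lambda)=\tilde O(NH)$ for rollouts and $\tilde O(1+H^2\min\{\theta B^2/\Delta^2,\Lambda\})$ for the penalty.

Summing over states and the logarithmically many epochs proves the theorem. ∎

### C.2 Proof of Theorem 6.1

Take $B=H$ in Theorem C.1, so that $N\le20\kappa$. The first term in the bracket is $\kappa H^3/\epsilon^2$.

Since $\epsilon<H$ and $\theta H\le\kappa$, the other two terms are $O(\kappa^2H^3/\epsilon^2)$.

Since $\kappa^2H=\kappa H+\kappa\theta H^2$ and $\theta\le\Lambda$, they are also $O(\kappa H^3/\epsilon^2+\kappa\Lambda H^2)$. Taking the better of these two bounds gives (5). ∎

### C.3 Proof of Theorem 6.2

The bound for arbitrary $\theta$ is Theorem 6.1 at accuracy $\epsilon H$. Now suppose $\theta H\le1$.

*Step 1: a coarse value estimate.* If $\epsilon\ge3\theta H$, set $\hat V=0$. Otherwise run Algorithm 2 at accuracy $\epsilon/(3\theta)$, at cost $\tilde O(S\theta^2H^3\epsilon^{-2})$. By (1), with probability at least $1-\zeta/2$,

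$$\|\Phi(\hat V)-\Phi(V^*)\|_\infty\le\epsilon/3,\qquad\|\hat V\|_{\rm sp}\le2H.$$

*Step 2: a nominal trajectory.* Let $V=V^*-(\min V^*)\mathbf e$, which takes values in $[0,H]$. Put $f=r-\Phi(V)$. The Bellman equation says $f-g^*\mathbf e=V-PV$, so $\|V-PV\|_\infty\le1+\theta H\le2$.

Along a fresh nominal trajectory,

$$\sum_{t<n}\big(f(X_t)-g^*\big)=V(X_0)-V(X_n)+\sum_{t<n}\big(V(X_{t+1})-PV(X_t)\big).$$

The last sum is a martingale. Its second moment is

$$\mathbb E\big[V(X_n)^2-V(X_0)^2\big]+\sum_{t<n}\mathbb E\big[V(X_t)^2-(PV)(X_t)^2\big]\le H^2+4nH.$$

For $n\ge H$, the average of $f(X_t)$ thus estimates $g^*$ with mean squared error at most $4H^2/n^2+8H/n\le12H/n$. With $n=\lceil864H/\epsilon^2\rceil$, its error exceeds $\epsilon/3$ with probability at most $1/8$.

*Step 3: the penalty along the trajectory.* Condition on the trajectory. Run Algorithm 1 with $\varphi=\phi(\cdot,\hat V)$, drawing $s=X_t$ for a uniform $t<n$ and then $a\sim\pi(\cdot|s)$. This estimates $\frac1n\sum_t\Phi(\hat V)(X_t)$ within $\epsilon/3$, with probability at least $7/8$. The cost is $\tilde O(1+\theta H^2\epsilon^{-2})=\tilde O(H\epsilon^{-2})$.

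Subtract the estimate from $\frac1n\sum_tr(X_t)$. On the event in Step 1, the result is within $\epsilon$ of $g^*$ with probability at least $3/4$. Return the median of $\lceil8\log(2/\zeta)\rceil$ independent repetitions of Steps 2–3. ∎

## Appendix D. Proofs of the Lower Bounds

We construct models with one action. Duplicating that action changes neither the targets nor the information in a query.

### D.1 Restoring irreducibility

The models in D.2 and D.3 may have transient states. Replace each row $p$ by $(1-\xi)p+\xi\,\mathrm{Unif}$, which makes the chain irreducible and aperiodic. For small $\xi>0$, this preserves the three properties we use.

*Divergences.* By joint convexity, KL divergences between corresponding rows do not increase.

*Mixing.* The TV bounds proved below are strict, so the bounds on $\tau$ persist. The bound on $t_{\rm mix}$ persists because every row in a perturbed Wasserstein ball is within TV distance $\xi$ of a row in the original ball. To see this, retain the transport of the part $(1-\xi)p$ and leave the part $\xi p$ in place.

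*Separation.* Both models have the same horizon $H$, namely $1/\delta$ in D.2 and $2t$ in D.3. The perturbation changes $T(V)$ by at most $\xi\|V\|_{\rm sp}$ in sup norm. This is direct for contamination. Otherwise it follows from (8), because $V-\psi_u$ takes values in $[\min V,\max V]$.

Apply (2) and Definition 3.1 to the perturbed solution. They show that $g^*$ moves by at most $\xi H$, and $V^*$ by at most $2\xi H^2$ in span. A separation of $3\epsilon$ therefore remains larger than $2\epsilon$.

### D.2 Proof of Theorem 7.1

Let $p=8/h$ and $p'=(1-\alpha)p$, where $0<\alpha\le1/2$. Then $\delta\le p/8$ and $4/h\le p'\le p\le1/2$. By (14) in Appendix E,

$$\mathrm{kl}(p,p')\le4\alpha^2p=32\alpha^2/h.$$

**A star.** State $0$ is an absorbing hub with reward $1$. Each of the $S-1$ leaves has reward $0$. Leaf $i$ moves to the hub with probability $p_i\in\{p,p'\}$ and otherwise stays put. After $\lfloor h\rfloor$ steps, the mass outside the hub is at most $e^{-3}$, so $\tau\le\tau_0$.

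Take $V(0)=0$ and $V(i)=-x_i<0$, and let $x=\max_ix_i$. At the hub, $R(V)=1-\delta x$. At leaf $i$,

$$R(V)(i)=\begin{cases}p_ix_i-\delta x&\text{for TV},\\ (p_i+\delta(1-p_i))x_i-\delta x&\text{for contamination.}\end{cases}$$

The Bellman equation is thus solved by $x_i=1/p_i$ or $x_i=1/(p_i+\delta(1-p_i))$, respectively. In both cases $g^*=1-\delta x$.

Let the base model have all $p_i=p$. Changing one $p_i$ to $p'$ raises both $x_i$ and $x$ by at least

$$\frac{(1-\delta)\alpha p}{(2p)^2}\ge\frac{\alpha h}{64}.$$

Take $\alpha=192\epsilon/h$ for the value function and $\alpha=192\epsilon/(\delta h)$ for the average reward. The target then moves by at least $3\epsilon$.

By Lemma E.1, the algorithm makes at least $h/(64\alpha^2)$ expected queries at leaf $i$ in the base model. Summing over leaves proves the first and third claims.

**A two-state chain.** State $1$ has reward $0$. It moves to state $0$ with probability $p_1\in\{p,p'\}$ and otherwise stays put. Every other state has reward $1$, moves to $1$ with probability $p$, and otherwise moves to $0$. The distance to stationarity after $k\ge1$ steps is at most $(1-p-p_1)^k$, so again $\tau\le\tau_0$.

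Solving the Bellman equation with $V$ constant off state $1$ gives

$$g^*=1-\frac{p+\delta}{p+p_1}\quad\text{for TV},\qquad g^*=1-\frac b{b+(1-\delta)p_1}\quad\text{for contamination},$$

where $b=(1-\delta)p+\delta\in[p,2p]$. On $[p',p]$, both expressions have derivative at least $1/(18p)$ in $p_1$.

The two average rewards therefore differ by at least $\alpha/18$. Taking $\alpha=54\epsilon$ in Lemma E.1 proves the second claim. ∎

### D.3 Proof of Theorem 7.2

Put $p=7/t\le1/4$, $p'=(1-\alpha)p$ with $0<\alpha\le1/2$, $\iota=p/100$, and $C=\theta/\iota\ge2$.

There are a hub $0$ and $\lfloor(S-1)/2\rfloor$ pairs, each consisting of a leaf $i$ and a door $i'$. If $S$ is even, add one more non-leaf state. Set $c(i,i')=1$, and let every other nonzero cost be $C$. Then $c^{1/l}$ is an ultrametric. Take $\rho=\theta$, which gives $\Lambda=\theta C=O(\theta^2t)$.

Every non-leaf has reward $1$ and moves to the hub. Leaf $i$ has reward $0$. It moves to its door with probability $\theta+p_i$, where $p_i\in\{p,p'\}$, and otherwise stays put.

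*Mixing.* Under any admissible kernel, a leaf moves to its door with probability at least $p/2$. A non-leaf moves to the hub with probability at least $1-\iota$. At time $j=\lfloor t\rfloor$, the mass outside the hub is therefore at most

$$(1-p/2)^{j-1}+j\iota\le e^{-3.25}+0.07<1/8.$$

The same bound holds for every stationary distribution. Hence $t_{\rm mix}\le t$.

*The solution.* Take $V=0$ off the leaves and $V(i)=-x_i<0$, with $x=\max_ix_i\le2\min_ix_i$. At a non-leaf the penalty is $\iota x$, so $R(V)=1-\iota x$.

At leaf $i$, every move lowers the value by at most $\max\{x_i,x/C\}=x_i$ per unit cost. Moving mass $\theta$ from $i'$ to $i$ attains this rate and uses the whole budget. The penalty is thus $\theta x_i$, and $R(V)(i)=p_ix_i$.

The Bellman equation is therefore solved by

$$x=\frac1{\min_ip_i+\iota},\qquad g^*=1-\iota x,\qquad x_i=\frac{g^*}{p_i}.$$

These values satisfy the assumed inequality $x\le2\min_ix_i$.

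*Testing.* Start with all $p_i=p$ and change one of them to $p'$. This changes $V^*(i)-V^*(0)$ by at least $\alpha/(2p)$, and $g^*$ by at least $\alpha/200$. By (14),

$$\mathrm{kl}(\theta+p,\theta+p')\le4\alpha^2p^2/\theta.$$

Choose $\alpha=6p\epsilon$ for the value function and $\alpha=600\epsilon$ for the average reward. Lemma E.1 forces at least $\theta/(8\alpha^2p^2)$ expected queries at each leaf in the base model. Summing over leaves proves both claims. ∎

### D.4 Proof of Theorem 7.3

Use a hub and two leaf–door pairs, with the costs and rewards of D.3 but with $C=2$. Let $\rho=\theta$.

Every non-leaf moves to the hub with probability $1-\theta$ and to each leaf with probability $\theta/2$. Leaf $i$ moves to its door with probability $\theta+p_i$ and otherwise stays put. For $0<\xi\le\theta$, consider the two models

$$(p_1,p_2)=(0,\xi)\qquad\text{and}\qquad(p_1,p_2)=(\xi,0).$$

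Both nominal chains are irreducible and aperiodic.

*Mixing.* Let $a_k$ be the probability of being off the leaves at time $k$. Then $a_{k+1}\ge\theta+(1-2\theta)a_k$. At $k=\lceil1/\theta\rceil$, this gives $a_k\ge(1-e^{-2})/2>0.4$ from every initial state.

All non-leaves share one transition row, so every row of $P^{k+1}$ dominates $0.4\,P(0,\cdot)$. Since $0.6^3<1/4$, we get $\tau\le3(k+1)\le5/\theta$.

*The solution.* In the first model, put

$$\omega=1-\frac\theta{2(\theta+\xi)}\in[\tfrac12,1),\qquad y=\frac2{\theta(3-\omega)}.$$

Set $V(1)=0$, $V(2)=\omega y$, and $V=y$ off the leaves.

At leaf $1$ the penalty is $\theta y$, attained by moving mass $\theta$ from $1'$ to $1$.

At every other state, no available move lowers the value by more than $y/2$ per unit cost; for the move from $2'$ to $2$ this uses $\omega\ge1/2$. That rate is attained by moving mass $\theta/2$ to leaf $1$, either from $2'$ or from the hub. The penalty is therefore $\theta y/2$.

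The residuals at leaf $1$, at leaf $2$ and off the leaves are, respectively,

$$\theta y-\theta y,\qquad(\theta+\xi)(1-\omega)y-\theta y/2,\qquad1-\theta y(3-\omega)/2.$$

All three vanish. Thus $V$ solves the Bellman equation and $g^*=0$.

*Uniqueness.* By (2), every solution $U$ has $g=0$, so $U=r+QU$ for a minimizing kernel $Q$. Every stationary distribution of $Q$ then has mean reward zero and is supported on the leaves. Since $Q(2,2')\ge\xi$, leaf $1$ is the only recurrent state.

For another solution $U'$ we have $U'-U\le Q(U'-U)$. Iterating gives $U'-U\le(U'-U)(1)\,\mathbf e$. Exchanging the roles of $U$ and $U'$ shows that their difference is constant.

*Testing.* In the first model, $V(2)-V(1)=\omega y\ge2/(5\theta)$. By symmetry, the sign is reversed in the second. The two solutions are at span distance at least $4/(5\theta)>2/(3\theta)$, however small $\xi$ is.

By (14), corresponding rows have KL divergence at most $2\xi^2/\theta$. Lemma E.1 therefore forces at least $\theta/(4\xi^2)$ expected queries. Letting $\xi\to0$ proves the theorem. ∎

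## Appendix E. An Auxiliary Lemma

Write $\mathrm{kl}(a,b)$ for the KL divergence between Bernoulli distributions. Bounding it by the $\chi^2$ divergence gives

$$\mathrm{kl}(a,b)\le\frac{(a-b)^2}{b(1-b)}.\tag{14}$$

**Lemma E.1 ([15, Lemma 1]).** Consider two models with mutually absolutely continuous rows $P_s$ and $P'_s$. Suppose an adaptive algorithm stops almost surely in both, after $n_s$ queries at state $s$. Then every event $E$ determined by its run satisfies

$$\sum_s\mathbb E[n_s]\,\mathrm{KL}(P_s\|P'_s)\ge\mathrm{kl}\big(\Pr(E),{\Pr}'(E)\big),$$

where the expectation is taken in the first model.

We apply this when the two targets differ by more than $2\epsilon$, taking $E$ to be the event that the output is within $\epsilon$ of the first target. An algorithm that succeeds with probability $3/4$ in both models has $\Pr(E)\ge3/4$ and ${\Pr}'(E)\le1/4$. The right side is then at least $\frac12\log3>\frac12$.
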